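# The Exact Almost Sure Trade-Off Between Convergence Rate and Data Rate in Distributed Estimation over Signal-Comparison Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the almost sure convergence rates that a sensor network can attain over the one-bit event-triggered links of Ke, Lu, Zhao and Zhang. On such a link the sender's current estimate is dithered and compared with a growing threshold, and the average data rate decays like $k^{-\nu_{ij}}$. We fix these links, with $0<\nu_{ij}<1$ and a common dither scale $b$, and allow any rule for updating the estimates. The graph is any directed graph. The measurement matrices satisfy a regularity condition that holds when they are constant or periodic.

We find exactly which sensor-wise rates $O(k^{-r_i})$ with $0<r_i<1/2$ can hold together. For a common exponent we also find the exact region of constants. When all links have the same coefficient, let $b^2e_i$ be an asymptotic bound on the squared error of sensor $i$ times the number of bits sent per link. These bounds are achievable if and only if, for every set of sensors, the $e_i$ of its outside in-neighbors add up to at least the number of directions that the set cannot observe. No logarithmic factor appears.

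The lower bounds hold almost surely for Lebesgue-almost every parameter. The matching algorithms work for every parameter, using knowledge of the network, a shared random seed and exhaustive decoding.

## 1. Introduction

A sensor that cannot identify an unknown parameter from its own measurements has to learn the missing part from its neighbors. In the consensus+innovations approach [8], it receives quantized or noisy copies of their current estimates. Transmissions consume bandwidth and energy, so one wants to know how accurate the estimates can be when few bits are sent.

Sahu et al. [14] and He et al. [5] let the frequency of real-valued transmissions decay to zero. Ke et al. [9], building on the signal-comparison (SC) consensus protocol [10], make the bit rate itself decay. Each sensor adds a Laplace dither to one coordinate of its estimate and sends the sign only if the result exceeds a growing threshold. Link $(i,j)$ then has average data rate $O(k^{-\nu_{ij}})$. For connected undirected graphs and $\bar\nu=\max\nu_{ij}<1/2$, they obtain the almost sure error $O(\sqrt{\ln k}\,k^{-(1-\bar\nu)/2})$. Wang et al. [17] use the same transmitter with binary measurements and packet loss, and obtain the same exponent, again with a logarithmic factor.

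These are upper bounds for particular recursions. They leave three questions open:

- Is the loss in the exponent forced by the links?
- Is the logarithm needed?
- How does the coefficient of one link affect the accuracy of each sensor?

The answers depend on what is encoded. With a fusion center, encoders that keep their own state can be asymptotically efficient with one-bit messages [4, 11]. We keep the defining feature of the SC architecture, which is that the input of the transmitter is the estimate itself. The same constraint arises whenever the estimate is a state or an action that others observe.

Under this constraint an accurate sensor says little, because its neighbors can already predict what it sends. This tension is known in social learning. Vives [16] finds slow learning from noisy observations of actions. For finitely many states, Huang et al. [7] bound the learning rate in equilibrium, and Brandl [3] bounds it for all strategies. Signaling through a costly action goes back to Witsenhausen [18]. Cut-set bounds for distributed computation, such as those of Xu and Raginsky [19], take the channel capacities as given. Here the capacity of a link depends on the errors that we are trying to bound.

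The main difficulty is that a link carries information through the errors at both of its ends, so a direct cut-set argument is not tight. We resolve this with a self-improvement lemma (Lemma 5.4). If a group of sensors meets an almost sure bound $O(k^{-r})$, and its incoming links are no faster than this rate, then it can simulate its own future and obtain an estimate that is better by any constant factor. Only the senders' errors are left to carry information, and the resulting bound is exact.

The other tools are adapted from information theory:

- Lemma 5.3 follows the idea of Rissanen's bound for almost every parameter [12].
- The role of Fisher information in weak signaling is described by Verdú [15].
- Forwarding random hashes across cuts comes from network coding [1, 2, 6].
- Decoding repeatedly from the past comes from anytime coding [13].

The contributions are as follows. The necessity statements use Assumption 2.2 below.

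1. We characterize all achievable vectors of exponents in $(0,1/2)^N$, boundary included, for any directed graph and any link coefficients in $(0,1)$ (Theorem 6.1). On a strongly connected graph with the excitation condition of [9], the rate $O(k^{-(1-\bar\nu)/2})$ is achievable for every $\bar\nu<1$.
2. For a common exponent, the achievable constants form a polyhedron given by cut inequalities (Theorem 6.2).
3. For equal coefficients on a strongly connected, jointly observable network, the best common value of (bits per link) × (squared error) is exactly $b^2\max_S d(S)/|\partial S|$. Here $d(S)$ counts the directions hidden from a proper set $S$ of sensors, and $\partial S$ is its set of outside in-neighbors. The value is at most $b^2n$ for a parameter in $\mathbb R^n$, whatever the size of the network (Corollary 6.3).

Section 2 states the model. Sections 3 and 4 construct and analyze the algorithm, and Section 5 proves the lower bound. Section 6 combines the two, Section 7 works out the example of [9], and Section 8 concludes.

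### Notation

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Floors and scalar functions act on vectors coordinatewise. $C$ denotes constants that may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may be random.

## 2. Problem formulation

### 2.1. Graph preliminaries

The network is a directed graph on $\mathcal V=\{1,\dots,N\}$ with link set $\mathcal E$. A link $(i,j)$ lets sensor $i$ transmit to sensor $j$. It *enters* $S\subseteq\mathcal V$ if $i\notin S$ and $j\in S$. We write $\partial S$ for the set of senders of the links entering $S$. Sets $S$ are always nonempty.

### 2.2. Problem statement

Sensor $i$ observes $\theta\in\mathbb R^n$ through
$$y_{i,k}=H_{i,k}\theta+w_{i,k},\qquad k\ge1 .$$

**Assumption 2.1.** The matrices $H_{i,k}$ are deterministic and uniformly bounded. The law of the noises does not depend on $\theta$. They are martingale differences for their joint filtration $\{\mathcal F_k^w\}$, and $\sup_{i,k}\mathbb E[\|w_{i,k}\|^2\mid\mathcal F^w_{k-1}]<\infty$ almost surely.

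This assumption is in force throughout. Define
$$G_{S,k}=\frac1k\sum_{t\le k}\sum_{i\in S}H_{i,t}^\top H_{i,t},\qquad U_S=\bigcap_{i\in S,\ k\ge1}\ker H_{i,k}.$$
List the eigenvalues of $G_{S,k}$ in increasing order, and let $d(S)$ be the number of them whose lower limit in $k$ is zero. Then $d(S)\ge\dim U_S$, and $d(S)$ does not increase when $S$ grows. The cooperative excitation condition of [9] implies $d(\mathcal V)=0$.

**Assumption 2.2.** $d(S)=\dim U_S$ for every $S$.

This holds for constant or periodic matrices, since $G_{S,k}$ then converges to a matrix with kernel $U_S$. We use it only for necessity.

The links are those of [9], with a common dither scale $b>0$ and coefficients $\nu_{ij}\in(0,1)$. Let $\varphi_k$ run periodically through the standard basis of $\mathbb R^n$. The dithers $\omega_{i,k}$ have density $e^{-|x|}/2$ and are independent of each other and of the noises. With $x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1}$, link $(i,j)$ delivers
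$$s_{ij,k}=\operatorname{sgn}(x_{i,k}+b\omega_{i,k})\,\mathbf 1\{|x_{i,k}+b\omega_{i,k}|>\nu_{ij}b\ln k\}.$$
A nonzero value costs one bit, and zero is silence. Given an input $x$ with $|x|\le\nu_{ij}b\ln k$,
$$\mathbb P(s_{ij,k}=\pm1)=\tfrac12k^{-\nu_{ij}}e^{\pm x/b}.\tag{2.1}$$
The local average data rate is $B_{ij}(k)=k^{-1}\sum_{t\le k}|s_{ij,t}|$. The global rate $B(k)$ is its mean over the links. We set
$$\rho_{ij}=\frac{1-\nu_{ij}}2,\qquad J_k(\theta)=\frac{\cosh(\varphi_k^\top\theta/b)}{b^2},\qquad J(\theta)=\frac1n\sum_{k=1}^nJ_k(\theta).$$

**Definition 2.3.** An *algorithm* specifies each $\hat\theta_{i,k}$ as a Borel function of the observations, dithers and received messages of sensor $i$ up to time $k$, and of a common random seed independent of the noises and dithers. Put $\tilde\theta_{i,k}=\hat\theta_{i,k}-\theta$.

- A property is *achievable* if, under some algorithm, it holds almost surely for every $\theta$.
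- It is *impossible* if, under every algorithm, it has probability zero for Lebesgue-almost every $\theta$.

**Remark 2.4.** Memory and computation are unrestricted. A null set of parameters must be excluded from any lower bound, because a constant estimate is exact at one point.

## 3. Algorithm construction

Each sensor keeps an internal approximation of $\theta$, called its *center*. Its estimate oscillates around the center, and the signs of the oscillation carry symbols. The network uses these symbols to refine the centers.

### 3.1. Sending symbols through the estimate

Put $K_1=2n$ and $K_{\ell+1}=2^{\ell^3}K_\ell$, so that $\log_2K_\ell\sim\ell^4/4$. *Block* $\ell$ consists of the times in $(K_\ell,K_{\ell+1}]$. It is divided into $\ell$ *rounds* of the form $(K,2^{\ell^2}K]$. The *short part* of such a round is $(K,2K]$, and the *long part* is the rest.

Sensor $i$ has design parameters $r_i\in(0,1/2)$ and $c_i\ge0$. It owns two *ports*, each of which conveys one symbol per round. In block $\ell$ they are as follows.

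| Port | Times used | Binary digits per symbol | Listeners |
|---|---|---|---|
| short | short part | $\ell^3$ | out-neighbors $l$ with $\rho_{il}>r_i$ |
| long | long part | $\lfloor c_i\ell^2/2+\ell^{3/2}/4\rfloor$ | out-neighbors $l$ with $\rho_{il}=r_i$ |

A port enters $S$ if its owner is outside $S$ and one of its listeners is in $S$.

**Algorithm 1 (modulation).** For every port, round and symbol $w$, the seed supplies a fresh codeword $(\sigma_k(w))_k$ of independent uniform signs. During block $\ell$, sensor $i$ holds a center $z_{i,\ell-1}$ of norm at most $\ell$. To convey $w$, it sets
$$\hat\theta_{i,k-1}=z_{i,\ell-1}+\sigma_k(w)\sqrt{\frac{c_i+\ell^{-1/2}}{J(z_{i,\ell-1})}}\;k^{-r_i}\varphi_k\tag{3.1}$$
for the times $k$ of the port. A listener $l$ decodes a symbol $w'$ that maximizes $\sum_kk^{-r_i}\sigma_k(w')s_{il,k}$. The initial centers and the estimates before time $K_1$ are zero.

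The decoder does not need to know the sender's center.

### 3.2. Refining the centers

A *stream* is specified by:

- an exponent $r>0$;
- deterministic positive semidefinite matrices $A_{i,\ell}$ with $\|A_{i,\ell}\|\le\bar A$;
- statistics $\zeta_{i,\ell}$ approximating $A_{i,\ell}\theta$, which sensor $i$ computes from its observations and received messages up to time $K_\ell$;
- a share of the digits of every port.

Several streams can run together on disjoint shares. The resolution of a stream in block $\ell$ is $\delta_\ell=K_{\ell+3}^{-r}$.

**Algorithm 2 (one stream, block $\ell$).**

1. *Quantizing.* The *view* of sensor $i$ initially consists of $q_i=\lfloor\zeta_{i,\ell}/\delta_\ell\rfloor\in\mathbb Z^n$.
2. *Forwarding.* In each round, each port conveys a hash of its owner's view. The hash is a uniformly random function into the digit strings of the stream's share, drawn from the seed independently for every stream, port and round. After the round, each sensor appends the hash values it decoded to its view.
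3. *Testing.* Let $V_j(q')$ be the final view that sensor $j$ would have if the inputs were $q'=(q'_i)_{i\in\mathcal V}$ and all symbols were decoded correctly. Call $v\in\delta_\ell\mathbb Z^n$ *compatible* with $q'$ if
$$\|q'_i-A_{i,\ell}v/\delta_\ell\|\le(\bar A+2)\sqrt n\quad\text{for all }i.$$
Call $v$ *plausible* for $j$ if $\|v\|\le\ell$ and $v$ is compatible with some $q'$ for which $V_j(q')$ equals the actual final view of $j$.
4. *Decoding.* A *chain from $h$ to $\ell$* is a sequence $v_h,\dots,v_\ell$ such that $v_t$ is plausible for $j$ in block $t$ and $\|v_t-v_{t-1}\|\le\sqrt n\,\delta_{t-1}$. Sensor $j$ outputs the end point $z_{j,\ell}$ of a chain with the smallest possible $h$. It outputs $0$ if there is no chain.

Ties in both algorithms are broken by fixed rules.

**Remark 3.1.** The construction serves to establish what is achievable. It uses the graph and the measurement matrices of all sensors, its searches are finite but exhaustive, and its transient is long. It needs no prior bound on $\theta$.

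## 4. Convergence analysis

**Lemma 4.1.** In Algorithm 1, almost surely only finitely many symbols are decoded incorrectly.

*Proof.* Fix a port of sensor $i$, a listener $l$ and a round of block $\ell$. Condition on the center $z$ and the symbol $w$. The codebook and the dithers of this port and round are independent of them.

For large $\ell$, (2.1) applies, because $|x_{i,k}|\le\ell+C$ while $\ln k$ is of order $\ell^4$. Averaging over the sign gives $\mathbb P(\sigma_k(w)s_{il,k}=\pm1)=\frac12p_ke^{\pm u_k}$, where
$$p_k=b^2J_k(z)k^{-\nu_{il}},\qquad u_k^2=\frac{c_i+\ell^{-1/2}}{b^2J(z)}\,k^{-2r_i}\le(c_i+1)k^{-2r_i}.$$
This is the setting of Lemma A.2, with
$$\mathcal C=\frac{c_i+\ell^{-1/2}}2\sum_k\frac{J_k(z)}{J(z)}\,k^{-\nu_{il}-2r_i}.$$

For a long port, $\nu_{il}+2r_i=1$. The sum of $1/k$ over one residue class modulo $n$ in the long part is at least $(\ell^2\ln2-\ln3)/n$. Hence, whatever $z$ is,
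$$\mathcal C\ge\tfrac12(c_i+\ell^{-1/2})(\ell^2\ln2-C).\tag{4.1}$$
For a short port, $\mathcal C\ge\frac14\ell^{-1/2}K^{2(\rho_{il}-r_i)}$, which grows faster than any power of $\ell$.

In both cases the hypotheses of Lemma A.2 hold for large $\ell$ with $\tau=\ell^{-1/2}/(10c_i+10)$. The error probability is at most $2\exp(-\ell^{1/2}/C)$. Block $\ell$ has $O(\ell)$ decodings, so the Borel–Cantelli lemma applies. ∎

**Theorem 4.2.** Fix $\theta$, a sensor $j$ and a stream with exponent $r$. Let $D(S)\in\{0,\dots,n\}$ be nonincreasing in $S$. Suppose that:

i) for some $\kappa>0$, all $S$ and all large $\ell$, the matrix $\sum_{i\in S}A_{i,\ell}$ has at least $n-D(S)$ eigenvalues no smaller than $\kappa$;

ii) for all $S\ni j$ with $D(S)\ge1$ and all large $\ell$, the ports entering $S$ together give the stream at least $rD(S)\ell^2+\ell^{3/2}/5$ digits per round;

iii) almost surely, $\|\zeta_{i,\ell}-A_{i,\ell}\theta\|\le\delta_\ell$ for all $i$ and all large $\ell$.

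Then, almost surely, $z_{j,\ell-1}-\theta=o(k^{-r})$ for $k$ in block $\ell$. If $r\ge r_j$ and sensor $j$ uses these outputs as its centers, then
$$k^{2r_j}J(\theta)\|\tilde\theta_{j,k}\|^2\to c_j\quad\text{a.s.}\tag{4.2}$$

*Proof.* Call a block *accurate* if the inequalities in iii) hold in it. Call it *good* if, in addition, all its symbols are decoded correctly. By Lemma 4.1, almost surely all late blocks are good.

*Step 1: counting candidates.* Let block $\ell$ be accurate, with $\ell$ large, and let $q$ be its true input. Suppose that $v$ is compatible with $q'$ and that $S=\{i:q'_i=q_i\}$ contains $j$. The latter condition is necessary for $V_j(q')=V_j(q)$.

For $i\in S$ we have $\|A_{i,\ell}(v-\theta)\|\le C\delta_\ell$. Summing over $S$ and using i), we see that $v$ lies within $C_0\delta_\ell$ of an affine space of dimension $D(S)$ through $\theta$. This space depends only on $S$ and $\ell$, and $C_0$ is a constant. Call $v$ *false* if $\|v-\theta\|>C_0\delta_\ell$. A false $v$ forces $D(S)\ge1$.

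Each $v$ is compatible with a bounded number of inputs. Fix $S$ and a ball of radius $\sqrt n\,\delta_{\ell-1}$. By comparing volumes, the number of such pairs $(v,q')$ with $v$ in the ball is at most
$$C(\delta_{\ell-1}/\delta_\ell)^{D(S)}=C\,2^{rD(S)(\ell+2)^3}.\tag{4.3}$$

*Step 2: hash collisions.* Fix $q$ and $q'$ as above with $D(S)\ge1$, and run both without decoding errors. Let $S_m$ be the set of sensors whose two views agree after $m$ rounds. Then
$$S=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell,$$
and $V_j(q')=V_j(q)$ means that $j\in S_\ell$. There are at most $(\ell+1)^N$ such sequences. Each has $S_m=S_{m-1}$ for at least $\ell-N$ values of $m$.

In such a round, every port entering $S_{m-1}$ must hash two different views to the same value. The hashes are fresh and $D(S_{m-1})\ge D(S)$. So ii) gives
$$\mathbb P\big(V_j(q')=V_j(q)\big)\le(\ell+1)^N\,2^{-(\ell-N)(rD(S)\ell^2+\ell^{3/2}/5)}.\tag{4.4}$$

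Multiply (4.3) by (4.4) and sum over $S$. In the given ball, the expected number of false points compatible with some $q'$ satisfying $V_j(q')=V_j(q)$ is at most
$$\epsilon_\ell=2^{-\ell^{5/2}/5+C\ell^2}.$$

*Step 3: false chains die out.* Fix a large deterministic $h$. If blocks $h,\dots,\ell$ are all good, let $X_\ell$ be the number of false end points of chains from $h$ to $\ell$. Otherwise let $X_\ell=0$. The variable $X_h$ is bounded, and each lattice has at most $C$ points that are not false.

Condition on the noises and dithers up to time $K_\ell$ and on the codebooks and hashes of earlier blocks. These determine $q$, the accuracy of block $\ell$, the goodness of earlier blocks and all chains up to $\ell-1$. The hashes of block $\ell$ are independent of them. Applying Step 2 to the ball around each previous end point gives
$$\mathbb EX_\ell\le\epsilon_\ell(\mathbb EX_{\ell-1}+C).$$
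Hence $\sum_\ell\mathbb EX_\ell<\infty$. Almost surely, for every such $h$, we have $X_\ell=0$ for all large $\ell$.

*Step 4: conclusion.* On a sample path, choose such an $h\ge\|\theta\|+\sqrt n$ from which on all blocks are good. For $t\ge h$, a point of $\delta_t\mathbb Z^n$ nearest to $\theta$ is compatible with the true input, and these points form a chain. So the chain selected in block $\ell\ge h$ starts no later than $h$. Its tail is a chain from $h$ to $\ell$, and by Step 3 its end point is not false for large $\ell$.

Thus $z_{j,\ell-1}-\theta=O(K_{\ell+2}^{-r})=o(k^{-r})$ for $k$ in block $\ell$. Substituting into (3.1) proves (4.2). ∎

We use two kinds of statistics. The second lets a sensor estimate $\theta$ by listening to an accurate neighbor.

**Lemma 4.3.** The inequality in iii) holds almost surely for all large $\ell$ in each of the following cases.

a) $r<1/2$, $A_{i,\ell}=G_{\{i\},K_\ell}$ and $\zeta_{i,\ell}=K_\ell^{-1}\sum_{t\le K_\ell}H_{i,t}^\top y_{i,t}$.

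b) A link $(i,l)$ has $r<\rho_{il}$, its sender satisfies $\tilde\theta_{i,k}=O(k^{-\rho_{il}})$ almost surely, $A_{l,\ell}=I_n$, and
$$\zeta_{l,\ell}=b\operatorname{arsinh}\Big(\frac n{K_\ell}\sum_{t\le K_\ell}t^{\nu_{il}}s_{il,t}\varphi_t\Big).$$

*Proof.* Since $\ln K_{\ell+3}/\ln K_\ell\to1$, an error $O(K_\ell^{-r'})$ with some $r'>r$ suffices. In a), Lemma A.1 gives this for every $r'<1/2$.

In b), (2.1) shows that for large $t$ the variable $t^{\nu_{il}}s_{il,t}$ has conditional mean $\sinh(\varphi_t^\top\theta/b)+O(t^{-\rho_{il}})$ and conditional variance $O(t^{\nu_{il}})$. Lemma A.1 and the Lipschitz property of $\operatorname{arsinh}$ give the bound for every $r'<\rho_{il}$. ∎

## 5. Communication cost and a lower bound

### 5.1. Average data rates

All convergent algorithms have the same asymptotic cost.

**Proposition 5.1.** Under any algorithm, $kB_{ij}(k)\to\infty$ almost surely. Almost surely on the event $\{\hat\theta_{i,k}\to\theta\}$,
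$$B_{ij}(k)\sim\frac{b^2J(\theta)}{1-\nu_{ij}}\,k^{-\nu_{ij}}.$$

*Proof.* The conditional probability of a transmission is always at least $\min\{1/2,k^{-\nu_{ij}}\}$. On the stated event it is $(b^2J_k(\theta)+o(1))k^{-\nu_{ij}}$, by (2.1). By Lemma A.1, the number of transmissions is asymptotic to the sum of these probabilities. ∎

### 5.2. The cut inequality

Fix a set $S$. For $i\in\partial S$, let $\nu_i$ be the smallest coefficient of a link from $i$ into $S$, and put $\rho_i=(1-\nu_i)/2$.

**Theorem 5.2.** Let $j\in S$, and let $r>0$ satisfy $r\ge\rho_i$ for all $i\in\partial S$. Under any algorithm, for Lebesgue-almost every $\theta$, almost surely on the event $\{\tilde\theta_{j,k}=O(k^{-r})\}$,
$$\sum_{i\in\partial S}\limsup_{k\to\infty}k^{2\rho_i}J(\theta)\|\tilde\theta_{i,k}\|^2\ \ge\ 2r\dim U_S.\tag{5.1}$$

We first set up the proof. Assume $d:=\dim U_S\ge1$. Draw $\theta$ uniformly from a unit ball of an affine space $\theta_0+U_S$, independently of everything else. By Fubini's theorem, it suffices to show that the failure event is null under every such prior. In the rest of this section, $\mathbb P$ includes the prior.

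Let $\xi$ consist of the seed, all observation noises and all dithers of the sensors in $S$. Let $Z_{i,t}$ be the vector of messages from $i\in\partial S$ into $S$ at time $t$, and put $Z_t=(Z_{i,t})_i$. Write $W_{i,t}(\cdot\mid x)$ for the law of $Z_{i,t}$ when the input is $x$. Define
$$\mathcal S_k=\sigma(\xi,Z_1,\dots,Z_k),\qquad \mathcal F_k=\sigma(\theta,\ \xi,\ \omega_{i,t}:i\notin S,\ t\le k).$$
All estimates at time $k$ are $\mathcal F_k$-measurable. Those in $S$ are $\mathcal S_k$-measurable, because $H_{l,t}\theta=H_{l,t}\theta_0$ for $l\in S$. Given $\mathcal F_{t-1}$, the $Z_{i,t}$ are independent with laws $W_{i,t}(\cdot\mid x_{i,t})$.

For $\mathcal S_{t-1}$-measurable vectors $\mu_t$ and times $k<T$, put
$$\lambda_t=\sum_{i\in\partial S}\ln\frac{W_{i,t}(Z_{i,t}\mid x_{i,t})}{W_{i,t}(Z_{i,t}\mid\varphi_t^\top\mu_t)},\qquad d\mathbb Q=\exp\Big(-\sum_{t=k+1}^T\lambda_t\Big)d\mathbb P.\tag{5.2}$$
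The laws involved have a common support (Lemma A.3), so $\mathbb Q$ is a probability measure that agrees with $\mathbb P$ on $\mathcal F_k$. Under $\mathbb Q$, for $k<t\le T$, the conditional law of $Z_t$ given $\mathcal F_{t-1}$ is $\prod_iW_{i,t}(\cdot\mid\varphi_t^\top\mu_t)$. In other words, $S$ receives messages that it could have generated itself.

**Lemma 5.3.** Let $m_k$ be $\mathcal S_k$-measurable. Let $E$ be an event on which $m_k\to\theta$ and $\hat\theta_{i,k}\to\theta$ for all $i\in\partial S$. Define
$$\mathcal I_T=\frac12\sum_{t\le T}\sum_{i\in\partial S}t^{-\nu_i}J_t(\theta)\|\hat\theta_{i,t-1}-m_{t-1}\|^2 .$$
If $0<a<r'd$, then $\mathbb P\big(E,\ \|m_T-\theta\|\le T^{-r'},\ \mathcal I_T\le a\ln T\big)\to0$.

*Proof.* Use (5.2) with $k=0$ and $\mu_t=m_{t-1}$. Under $\mathbb Q$, the parameter keeps its prior and is independent of $\mathcal S_T$. Hence $\mathbb Q(\|m_T-\theta\|\le T^{-r'})\le T^{-r'd}$. For $a<a'<r'd$, it follows that
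$$\mathbb P\Big(\|m_T-\theta\|\le T^{-r'},\ \sum_{t\le T}\lambda_t\le a'\ln T\Big)\le T^{a'-r'd}\to0 .$$

On $E$, Lemma A.3 bounds the conditional mean of $\lambda_t$ by $(1+o(1))(\mathcal I_t-\mathcal I_{t-1})$ and its conditional variance by $O(\mathcal I_t-\mathcal I_{t-1})$. By Lemma A.1,
$$\sum_{t\le T}\lambda_t\le(1+o(1))\mathcal I_T+O(1)\quad\text{a.s. on }E.$$
So on $E$, for large $T$, the inequality $\mathcal I_T\le a\ln T$ implies $\sum_{t\le T}\lambda_t\le a'\ln T$. The claim follows. ∎

If we take $m_k=\hat\theta_{j,k}$, the error of $j$ contributes to $\mathcal I_T$. The next lemma removes this contribution. Fix $M$ and $k_0$. For $k\ge k_0$, let $E_k\in\mathcal F_k$ be the event that
$$\|\tilde\theta_{j,t}\|\le Mt^{-r}\quad\text{and}\quad\|\tilde\theta_{i,t}\|\le Mt^{-\rho_i}\ \ (i\in\partial S)\qquad\text{for all }k_0\le t\le k .$$
Put $E_\infty=\bigcap_kE_k$.

**Lemma 5.4 (self-improvement).** For every $\epsilon>0$ there are $\mathcal S_k$-measurable vectors $m_k$ such that $X_k=k^r\|m_k-\theta\|$ satisfies $X_k\le2M$ on $E_\infty$ for $k\ge k_0$, and
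$$\limsup_{k\to\infty}\mathbb E[\mathbf 1_{E_\infty}X_k]\le\epsilon .$$

*Proof.* Choose an integer $L\ge2$ with $ML^{-r}\le\epsilon$. For large $k$, use (5.2) with $T=Lk$ and the frozen reference $\mu_t=\hat\theta_{j,k}$.

On $E_{t-1}$, for $k<t\le T$, the inputs $x_{i,t}$ and $\varphi_t^\top\mu_t$ lie in a fixed bounded set and differ by at most $2Mk^{-\rho_i}$. Since $\nu_i+2\rho_i=1$, Lemma A.3 gives $\mathbb E[e^{-2\lambda_t}\mid\mathcal F_{t-1}]\le e^{C/k}$ on $E_{t-1}$. Therefore
$$\Gamma=\exp\Big(-\sum_{t=k+1}^T\mathbf 1_{E_{t-1}}\lambda_t\Big)\quad\text{satisfies}\quad\mathbb E\Gamma^2\le e^{CL}.$$
The event $E_k\setminus E_T$ is the disjoint union of the events $E_{t-1}\setminus E_t\in\mathcal F_t$. On each of them, $\Gamma$ equals the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_t$. By the Cauchy–Schwarz inequality,
$$\mathbb Q(E_k\setminus E_T)=\mathbb E[\Gamma\mathbf 1_{E_k\setminus E_T}]\le\big(e^{CL}\,\mathbb P(E_k\setminus E_\infty)\big)^{1/2}\to0.\tag{5.3}$$

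Now let the sensors in $S$ simulate their future at time $k$. Using an independent uniform variable $\eta$, they draw artificial messages for times $k+1,\dots,T$ from the laws $W_{i,t}(\cdot\mid\varphi_t^\top\hat\theta_{j,k})$. They run their algorithms on these messages, using $\xi$. Let $g_k(\xi,Z_1,\dots,Z_k,\eta)$ be the resulting estimate of sensor $j$ at time $T$.

The law of $(\mathbf 1_{E_k},\theta,g_k)$ under $\mathbb P$ is the law of $(\mathbf 1_{E_k},\theta,\hat\theta_{j,T})$ under $\mathbb Q$. On $E_T$ we have $\|\tilde\theta_{j,T}\|\le\epsilon k^{-r}$. So (5.3) gives
$$\mathbb P\big(E_k,\ \|g_k-\theta\|>\epsilon k^{-r}\big)\to0 .$$

For each $k$, fix a value of $\eta$ at which this probability is no larger than its average. Let $m_k$ be the projection of $g_k$ onto the closed ball of radius $Mk^{-r}$ around $\hat\theta_{j,k}$. For small $k$, put $m_k=\hat\theta_{j,k}$.

On $E_\infty$ this ball contains $\theta$. Hence $X_k\le2M$, and the projection does not increase the error. Both claims follow. ∎

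*Proof of Theorem 5.2.* The failure event is covered by countably many events of the form
$$E=E_\infty\cap\{\text{the left side of (5.1) is at most }2a\},$$
with $M,k_0$ integers and $0<a<rd$ rational. Fix one of them, and take $m_k$ from Lemma 5.4. On $E$, for $t\ge k_0$, the condition $r\ge\rho_i$ gives
$$\|\hat\theta_{i,t}-m_t\|^2\le\|\tilde\theta_{i,t}\|^2+4Mt^{-2\rho_i}X_t .$$
Also $\sum_{t\le T}J_t(\theta)/t=J(\theta)\ln T+O(1)$. Hence, on $E$,
$$\mathcal I_T\le(a+o(1))\ln T+C\sum_{t=k_0}^{T}\frac{X_t}t,\tag{5.4}$$
where $C$ is deterministic and does not depend on $\epsilon$.

Choose $r'<r$ and $a'$ with $a<a'<r'd$. On $E$ we have $\|m_T-\theta\|\le T^{-r'}$ for large $T$. So Lemma 5.3 gives $\mathbb P(E,\ \mathcal I_T\le a'\ln T)\to0$. By (5.4) and Markov's inequality,
$$\mathbb P(E)\le\limsup_{T\to\infty}\mathbb P\Big(E,\ C\sum_{t=k_0}^T\frac{X_t}t\ge\frac{a'-a}2\ln T\Big)\le\frac{2C\epsilon}{a'-a}.$$
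Since $\epsilon$ is arbitrary, $\mathbb P(E)=0$. ∎

## 6. The exact trade-off

### 6.1. Convergence exponents

Given exponents $r_1,\dots,r_N$, call a link $(i,l)$ *open for sensor $j$* if
$$r_i\le\rho_{il}\qquad\text{or}\qquad r_j<\rho_{il}.$$
Let $R_j$ consist of $j$ and all sensors from which $j$ can be reached along links that are open for $j$.

**Theorem 6.1.** Let $r_1,\dots,r_N\in(0,1/2)$, and consider the property
$$\tilde\theta_{i,k}=O(k^{-r_i})\quad\text{for all }i\in\mathcal V.$$
If $d(R_j)=0$ for every $j$, the property is achievable. Otherwise, under Assumption 2.2, it is impossible.

*Proof.* *Necessity.* Suppose $d(R_j)>0$, and take $S=R_j$. No link $(i,l)$ entering $S$ is open for $j$, so $r_i>\rho_{il}$ and $r_j\ge\rho_{il}$. Apply Theorem 5.2 with $r=r_j$. Where the property holds, the left side of (5.1) is zero, while the right side is positive.

*Sufficiency.* Run Algorithm 1 with the exponents $r_i$ and with $c_i=2Nn$. Divide every port equally among $N$ streams. For large $\ell$, each stream then has at least $n\ell^2$ digits on each port. Stream $j$ has exponent $r_j$ and supplies the centers of sensor $j$.

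Let $P_j$ be the set of sensors $l$ that have an incoming link $(i,l)$ with $r_j<\rho_{il}<r_i$. In stream $j$, each sensor in $P_j$ uses the statistic of Lemma 4.3 b) for one such link. The other sensors use that of Lemma 4.3 a). Put $D(S)=0$ if $S$ meets $P_j$, and $D(S)=d(S)$ otherwise. Then $D$ is nonincreasing, and condition i) of Theorem 4.2 holds.

To check ii), let $S\ni j$ have $D(S)\ge1$. If no link open for $j$ entered $S$, we would have $R_j\subseteq S$ and $d(S)=0$. So some open link $(i,l)$ enters $S$. It must satisfy $r_i\le\rho_{il}$, since otherwise $l\in P_j$. Hence a port enters $S$. Its $n\ell^2$ digits suffice, because $r_j<1/2$.

Finally, treat the sensors in order of decreasing $r_j$. The statistics of type b) in stream $j$ involve only senders with $r_i>\rho_{il}>r_j$, whose rates are already established. So iii) holds by Lemma 4.3, and (4.2) gives the rate of sensor $j$. ∎

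The two ways of being open correspond to two uses of a link. If $r_i\le\rho_{il}$, the sender's permitted error is large enough to carry symbols. If $r_j<\rho_{il}<r_i$, averaging the sender's messages is accurate enough for $j$.

When all $r_i$ equal $r$, the open links are those with $\nu_{il}\le1-2r$. The best common exponent is therefore set by a bottleneck, which need not be the slowest link. In particular, $r=(1-\bar\nu)/2$ is achievable on every strongly connected graph with $d(\mathcal V)=0$.

### 6.2. Exact constants

Call $S$ *$r$-limited* if every link entering it has $\rho_{il}\le r$. This includes $S=\mathcal V$. Let $\partial_rS$ be the set of senders of the entering links with $\rho_{il}=r$.

**Theorem 6.2.** Let $r\in(0,1/2)$ and $c_1,\dots,c_N\in[0,\infty)$, and consider the property
$$\limsup_{k\to\infty}k^{2r}J(\theta)\|\tilde\theta_{i,k}\|^2\le c_i\quad\text{for all }i\in\mathcal V.$$
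It is achievable if
$$\sum_{i\in\partial_rS}c_i\ge2r\,d(S)\quad\text{for every $r$-limited set }S.\tag{6.1}$$
Otherwise, under Assumption 2.2, it is impossible.

*Proof.* *Necessity.* Let $S$ violate (6.1), and take any $j\in S$. Where the property holds, the term of $i$ in (5.1) is at most $c_i$ if $i\in\partial_rS$, and is zero otherwise. By Theorem 5.2, this event is null for almost every $\theta$.

*Sufficiency.* Run Algorithm 1 with $r_i=r$ and the given $c_i$. Use one stream with exponent $r$, the statistics of Lemma 4.3 a), and $D=d$. Conditions i) and iii) of Theorem 4.2 hold.

To check ii), let $d(S)\ge1$. If $S$ is not $r$-limited, a short port with $\ell^3$ digits enters it. If $S$ is $r$-limited, then $\partial_rS$ is nonempty by (6.1). For large $\ell$, the entering long ports provide at least
$$\sum_{i\in\partial_rS}\Big(\frac{c_i\ell^2}2+\frac{\ell^{3/2}}4-1\Big)\ge r\,d(S)\ell^2+\frac{\ell^{3/2}}5$$
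digits. So ii) holds for every $j$, and (4.2) gives the property. ∎

For equal coefficients, the result can be stated in terms of the transmitted bits. Both $\nu$ and $\theta$ then drop out.

**Corollary 6.3.** Let the graph be strongly connected with $N\ge2$. Let $d(\mathcal V)=0$, let $\nu_{ij}=\nu$ on all links, and let Assumption 2.2 hold. Put
$$\Lambda=\max_{S\ne\mathcal V}\frac{d(S)}{|\partial S|}\le n .$$

a) For $e_1,\dots,e_N\in[0,\infty)$, the property
$$\limsup_{k\to\infty}\,kB(k)\,\|\tilde\theta_{i,k}\|^2\le b^2e_i\quad\text{for all }i$$
is achievable if $\sum_{i\in\partial S}e_i\ge d(S)$ for every $S$, and impossible otherwise. The least achievable common bound is $b^2\Lambda$.

b) If an algorithm converges almost surely at all sensors for every $\theta$, then for almost every $\theta$,
$$\max_i\limsup_{k\to\infty}k^{1-\nu}J(\theta)\,\mathbb E\|\tilde\theta_{i,k}\|^2\ge\frac{(1-\nu)\Lambda}4 .$$

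c) For every $r<1/2$, there is an algorithm with $\tilde\theta_{i,k}=O(k^{-(1-\nu)/2})$ in which each sensor also holds an internal estimate with error $o(k^{-r})$, almost surely for every $\theta$.

*Proof.* Put $\rho=(1-\nu)/2$.

a) Since $kB(k)\to\infty$, the property implies convergence. By Proposition 5.1, it is then equivalent to the property in Theorem 6.2 with $r=\rho$ and $c_i=2\rho e_i$.

b) Assume $\Lambda>0$, let $S$ attain $\Lambda$, and take $j\in S$. Suppose that $k^{1-\nu}J(\theta)\mathbb E\|\tilde\theta_{i,k}\|^2\le c$ for all $i$, all $k\ge k_0$ and all $\theta$ in a Borel set $\Theta$ of positive measure. It suffices to prove $c\ge\rho\Lambda/2$.

Choose a prior as in Section 5.2 under which $E=\{\theta\in\Theta\}$ has positive probability. Put $m_k=\hat\theta_{j,k}$. By Markov's inequality, $\mathbb P(E,\ \|m_T-\theta\|>T^{-r'})\to0$ for every $r'<\rho$. Lemma 5.3 then gives
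$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal I_T-\mathcal I_{k_0}\mid E]}{\ln T}\ge\rho\,d(S).$$
The assumed bounds make the left side at most $2c|\partial S|$, as required.

c) We may assume $r\ge\rho$. Take $r_i=\rho$, $c_i=2n$ and one stream with exponent $r$ and the statistics of Lemma 4.3 a). A long port with at least $n\ell^2$ digits enters every $S\ne\mathcal V$. So Theorem 4.2 applies with $D=d$, and the centers are the required estimates. ∎

Parts a) and b) show that, when some sensor cannot identify $\theta$ alone, no almost surely convergent algorithm improves the common exponent of [9], almost surely or in mean square. Part c) shows that this loss in the exponent is a cost of feeding the estimate to the transmitter.

### 6.3. Fixed binary-valued links

The same law holds for leader-following over the links of the SC consensus protocol [10], where $\hat\theta_{i,k}$ is an agent's state.

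Let $n=1$. Leaders observe $\theta$ without noise, and the other agents observe nothing. All out-neighbors of $i$ receive
$$s_{i,k}=\mathbf 1\{\hat\theta_{i,k-1}+\omega_{i,k}<C_*\}.$$
Here the $\omega_{i,k}$ are i.i.d. with distribution function $F$ and a positive continuous density $f$. Put
$$\pi(x)=F(C_*-x),\qquad \psi=\pi(1-\pi),\qquad J(x)=f(C_*-x)^2/\psi(x).$$

**Theorem 6.4.** In this model, let $c_1,\dots,c_N\in[0,\infty)$. The property that $\limsup_kkJ(\theta)\tilde\theta_{i,k}^2\le c_i$ for all $i$ is achievable if $\sum_{i\in\partial S}c_i\ge1$ for every leaderless set $S$. Otherwise it is impossible.

*Proof.* By Taylor expansion, Lemma A.3 holds for these Bernoulli laws with $\nu_i=0$. The bracket in its first formula becomes $J(x)+o(1)$ as $x-x'\to0$, uniformly on bounded sets. Section 5.2 uses no other property of the links. So Theorem 5.2 with $r=\rho_i=1/2$ gives necessity.

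For sufficiency, use only long ports, heard by all out-neighbors, and replace (3.1) as follows. Let $z$ be the projection of the center onto the interval $\{x:\psi(x)\ge1/(4\ell)\}$. The state equals $z$ during the short part. Split the long part into pairs $(k,k+1)$, and define $u_k>0$ and $x_k^\pm$ by
$$u_k^2=\frac{c_i+\ell^{-1/2}}{k\psi(z)},\qquad \operatorname{logit}\pi(x_k^\pm)=\operatorname{logit}\pi(z)\pm u_k .$$
For the code sign $\sigma$, the inputs at times $k$ and $k+1$ are $x_k^{\sigma}$ and $x_k^{-\sigma}$. The listener forms $\Delta_k=s_{i,k}-s_{i,k+1}$ and correlates it with the codewords, using weights $k^{-1/2}$.

Then $\mathbb P(\sigma\Delta_k=\pm1)=\frac12p_ke^{\pm u_k}$, with
$$p_k=2\sqrt{\psi(x_k^+)\psi(x_k^-)}\ge2\psi(z)e^{-u_k}.$$
Since $u_k^2\le C\ell/k$, summing over the pairs gives (4.1). So Lemma 4.1 holds.

Use one stream with $r=1/2$. Take $(A_{i,\ell},\zeta_{i,\ell})=(1,\theta)$ at the leaders and $(0,0)$ elsewhere. As in Theorem 6.2, the centers have error $o(k^{-1/2})$, so the projection is eventually inactive. Finally, $|x_k^\pm-z|\sim u_k\psi(\theta)/f(C_*-\theta)$, which gives the constant $c_i$. ∎

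## 7. Example

Consider the network simulated in [9]. It is an undirected ring on sensors $1,\dots,8$ with the chords $\{1,7\}$, $\{2,7\}$, $\{3,6\}$ and $\{4,6\}$. Odd sensors measure the first coordinate of $\theta\in\mathbb R^2$, and even sensors measure the second. The parameters are $b=1/2$ and $\nu=1/4$. With suitable step sizes, the bound of [9] is $O(\sqrt{\ln k}\,k^{-3/8})$.

Here $d(S)=1$ if $S$ lies in one parity class, and $d(S)=0$ otherwise. Every set within one class has $|\partial S|\ge2$, with equality for $\{5\}$. Thus $\Lambda=1/2$, and the best common bound on $\limsup_k kB(k)\|\tilde\theta_{i,k}\|^2$ is exactly $1/8$.

The accuracy can also be shared unevenly. Sensors 6 and 7 are adjacent, together observe $\theta$, and between them neighbor all other sensors. By Theorem 6.1, if these two keep the exponent $3/8$, the other six can simultaneously have any exponent below $1/2$.

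Seven sensors cannot all exceed $3/8$. If $r_4,r_5,r_6>3/8$, then $R_5=\{5\}$. Likewise, if $r_1,r_7,r_8>3/8$, then $R_8=\{8\}$. Each of these two disjoint triples must therefore contain a sensor with exponent at most $3/8$.

## 8. Conclusion

When the estimates drive the transmitters, a sensor's squared error acts as its transmit power. For SC links with a common dither scale, and under Assumption 2.2, this gives exact descriptions of the almost sure exponents below $1/2$ and of the constants at a common exponent.

Three questions remain open here:

- What are the exact constants when the sensors have different exponents?
- What is the exact mean square constant? Corollary 6.3 b) gives only a lower bound, and Lemma 5.4 does not apply to that criterion.
- Can a simple recursion using only local knowledge reach the boundary of (6.1)?

## Appendix A. Lemmas

**Lemma A.1.** Let $Y_t$ be adapted, with conditional means zero and finite conditional variances $v_t$. For every $\epsilon>0$, almost surely,
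$$\sum_{t\le T}Y_t=O\Big(\big(1+\textstyle\sum_{t\le T}v_t\big)^{1/2+\epsilon}\Big).$$

*Proof.* This is standard. Put $a_t=(1+\sum_{s\le t}v_s)^{1/2+\epsilon}$. Then $\sum_tv_t/a_t^2\le\int_1^\infty x^{-1-2\epsilon}dx$. So $\sum_tY_t/a_t$ is an $L^2$-bounded martingale and converges almost surely. Summation by parts gives the claim. ∎

**Lemma A.2.** Let $\sigma_k(w)$ be independent uniform signs, for $w\in\{1,\dots,M\}$ and $k$ in a finite set. Let $\Delta_k\in\{0,\pm1\}$. Suppose that the pairs $(\sigma_k(1),\Delta_k)$ are independent over $k$ and jointly independent of the other codewords, and that
$$\mathbb P(\sigma_k(1)\Delta_k=\pm1)=\tfrac12p_ke^{\pm u_k},\qquad u_k>0 .$$
Put $T(w)=\sum_ku_k\sigma_k(w)\Delta_k$ and $\mathcal C=\frac12\sum_kp_ku_k^2$. If $u_k^2\le\tau\le1/4$ for all $k$ and $\ln M\le(1-4\tau)\mathcal C$, then
$$\mathbb P\big(T(w)\ge T(1)\text{ for some }w\ne1\big)\le2e^{-\tau^2\mathcal C}.$$

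*Proof.* For $0<u\le1$, the power series of $\cosh$ gives
$$\cosh u-\cosh((1-\tau)u)\ge(2\tau-\tau^2)\frac{u^2}2,\qquad \cosh u\,(\cosh u-1)\le(1+u^2)\frac{u^2}2 .$$
Hence
$$\mathbb Ee^{-\tau T(1)}=\prod_k\big(1+p_k[\cosh((1-\tau)u_k)-\cosh u_k]\big)\le e^{-(2\tau-\tau^2)\mathcal C},$$
and for $w\ne1$,
$$\mathbb Ee^{T(w)}=\prod_k\big(1+p_k\cosh u_k\,(\cosh u_k-1)\big)\le e^{(1+\tau)\mathcal C}.$$
Apply Markov's inequality at the threshold $2(1-\tau)\mathcal C$. The probability that $T(1)$ is at most the threshold is at most $e^{-\tau^2\mathcal C}$. The probability that some other $T(w)$ reaches it is at most $Me^{-(1-3\tau)\mathcal C}\le e^{-\tau\mathcal C}$. ∎

**Lemma A.3.** In the notation of Section 5.2, the finite support of $W_{i,k}(\cdot\mid x)$ does not depend on $x$. Let $Z\sim W_{i,k}(\cdot\mid x)$ and $\lambda=\ln[W_{i,k}(Z\mid x)/W_{i,k}(Z\mid x')]$. Uniformly for $x,x'$ in a bounded set and large $k$,
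$$\mathbb E\lambda=\tfrac12k^{-\nu_i}(x-x')^2\big[b^{-2}\cosh(x/b)+O(|x-x'|+k^{-\nu_i})\big].$$
Moreover, both $\mathbb E\lambda^2$ and $\mathbb Ee^{-2\lambda}-1$ are $O(k^{-\nu_i}(x-x')^2)$.

*Proof.* The vector $Z$ records which of finitely many fixed intervals contains $x+b\omega$. This variable has an everywhere positive density, which proves the first claim.

Put $u=(x-x')/b$ and $\gamma=\nu_ib\ln k$. Take $k$ so large that $|x|,|x'|\le\gamma$. The ratio of the densities of $x+b\omega$ and $x'+b\omega$ equals $e^u$ on $(\gamma,\infty)$ and $e^{-u}$ on $(-\infty,-\gamma)$. The remaining interval corresponds to $Z=0$, which has probability $1-k^{-\nu_i}\cosh(x/b)$.

Thus $\lambda=\pm u$ on events of probability $\frac12k^{-\nu_i}e^{\pm x/b}$, and otherwise $\lambda=O(k^{-\nu_i}|u|)$. Consequently
$$\mathbb E\lambda^2=k^{-\nu_i}u^2\big(\cosh(x/b)+O(k^{-\nu_i})\big),\qquad \mathbb E|\lambda|^3=O(k^{-\nu_i}|u|^3).$$
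Since $\mathbb Ee^{-\lambda}=1$ and $\lambda$ is bounded,
$$\mathbb E\lambda=\mathbb E(\lambda-1+e^{-\lambda})=\tfrac12\mathbb E\lambda^2+O(\mathbb E|\lambda|^3).$$
Likewise, $\mathbb Ee^{-2\lambda}-1=\mathbb E(e^{-\lambda}-1)^2=O(\mathbb E\lambda^2)$. ∎
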